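# Finite Look-Ahead and Global Balancing Can Be Arbitrarily Inefficient for Selecting Top-$m$ Context-Dependent Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which simple sequential policies attain the optimal large deviations rate when the top-$m$ designs must be selected in every context. We prove that no certainty-equivalent look-ahead policy of fixed depth guarantees a positive fraction of this rate. This holds even if the policy evaluates the posterior probability of correct selection exactly. In particular, the asymptotic optimality theorem stated for the AOAmc policy by Zhang, Chen, Huang and Peng is false. Those authors also ask whether the balancing policy BOLDmc can be non-optimal. We show that it can lose an arbitrarily large factor with only four designs. Finally, among all policies that sample the hardest comparison through a continuous local randomization, exactly one is asymptotically optimal on every problem with distinct means.

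**Note to Practitioners.** It is natural to give the next replication to the design that most improves the current confidence in the selection. When inferior designs have similar means, this can be far worse in the long run than sampling equally. Balancing the selected designs against the others can fail as badly when one design has very little noise. A rule without these defects is to find the hardest comparison and sample one of its two designs with probability proportional to its posterior variance.

## I. Introduction

Ranking and selection (R&S) procedures divide a simulation budget among competing designs. In the problem of Zhang et al. [1], there are $q$ contexts with $k$ designs each, and the best $m$ designs are wanted in every context. Performance is measured by the worst-case probability of false selection over contexts, $\mathrm{PFS}_W$. Its decay rate is maximized by a unique vector of sampling ratios. A policy is called asymptotically optimal if its ratios converge to that vector.

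Two kinds of policy are considered in [1]. The first, AOAmc, freezes the posterior means and maximizes an approximate value function one step ahead. Theorem 3 of [1] states that it is asymptotically optimal whenever certain balance equations have a unique solution. The second, BOLDmc, enforces those equations directly. Since the equations can have non-optimal solutions, [1] leaves open whether BOLDmc can be led to non-optimal ratios.

We settle both matters and identify a rule that works. There are three contributions.

- **Look-ahead fails at every fixed depth.** For any depth, and any approximation of the posterior $\mathrm{PFS}_W$ that is accurate to a constant factor, the rate can be an arbitrarily small fraction of the optimum (Theorem 1). This disproves Theorem 3 of [1]. Moreover, when $k\ne 2m$, AOAmc is non-optimal for almost every configuration once the noise is large enough (Theorem 2).
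- **Global balancing fails.** BOLDmc can be arbitrarily worse than equal allocation, with known or estimated variances (Theorem 3).
- **Exactly one local rule succeeds.** A continuous local randomization within the hardest comparison is always asymptotically optimal if and only if it is proportional to the posterior variances (Theorem 4). No uniqueness of solutions to the balance equations is assumed.

### A. Related Literature

Rate-optimal sampling ratios originate with Glynn and Juneja [4]. Russo [5] studied the corresponding decay rate of the posterior error probability. For $q=1$, AOAmc is the AOAm policy of [3], and for $q=m=1$ it is the AOAP policy of [2]. Our counterexamples therefore also apply to the convergence statements made for those policies. Look-ahead rules based on probability bounds are studied in [6].

Some failures of myopic sampling are known. Expected improvement has non-optimal ratios [7], and greedy ascent on the nonsmooth rate function can be unreliable [8]. Those observations concern different rules. AOAmc takes competing comparisons into account, and has been regarded as optimal.

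For $m=1$, Chen and Ryzhov [9] proved that sequential balancing is optimal. The insufficiency of the balance equations for general $m$ is discussed in [1], [3], [10], [12]. The randomization in our positive result is the information-directed selection rule of You et al. [10] and Qin and You [11]. They prove its optimality for normal top-two sampling with $m=1$. Goldberger and Rudi [13] report that its top-$m$ versions have no rate guarantee, and they obtain half of the optimal rate with another policy. Optimal ratios can also be reached by repeatedly solving an optimization problem over all designs [14], [15].

Our results concern sampling ratios and the posterior error probability. The frequentist error exponent of an adaptive policy is a different quantity [16], [17].

Section II sets up the problem. Sections III and IV treat look-ahead and balancing, Section V characterizes the optimal local rule, and Section VI concludes. The four theorems are proved in the appendices.

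## II. Problem Formulation

We index the $kq$ design-context pairs by $h$ and call them designs. Replications of design $h$ are independent $N(y_h,\sigma_h^2)$ variables, independent across designs. The top-$m$ set in each context is unique. Variances are known unless stated otherwise.

A *comparison* $e=(i,j)$ consists of a top-$m$ design $i$ and a design $j$ of the same context outside the top $m$. Its gap is $\Delta_e=y_i-y_j>0$. For sampling ratios $r$ in the probability simplex, put

$$R_e(r)=\frac{\Delta_e^2}{2(\sigma_i^2/r_i+\sigma_j^2/r_j)},\qquad R(r)=\min_e R_e(r),\qquad R^*=\max_r R(r).$$

The function $R$ is continuous, with $R(r)=0$ if some $r_h=0$.

Every design first receives $n_0\ge2$ replications. After $t$ replications in total, design $h$ has count $N_h$, ratio $r_h(t)=N_h/t$ and sample mean $\hat y_h$. We use the uninformative prior, so its posterior is $N(\hat y_h,v_h)$ with $v_h=\sigma_h^2/N_h$. For the comparisons determined by the current sample means, put

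$$Z_e=\frac{(\hat y_i-\hat y_j)^2}{2(v_i+v_j)},\qquad Z_{\min}=\min_e Z_e .$$

A minimizer is a *hardest comparison*. The value function approximation of [1] is $2Z_{\min}$. By the union bound, the posterior error probability satisfies

$$\Phi\big(-\sqrt{2Z_{\min}}\big)\le \mathrm{PFS}_W\le m(k-m)\,\Phi\big(-\sqrt{2Z_{\min}}\big). \tag{1}$$

Hence, under every policy,

$$-t^{-1}\log \mathrm{PFS}_W=R(r(t))+o(1)\quad\text{a.s.}$$

Indeed, if all counts diverge then the sample means converge to $y$, and otherwise both sides tend to zero.

We call $\liminf_t R(r(t))/R^*$ the *efficiency* of a policy. Equal allocation has efficiency at least $1/(kq)$, because $R$ is monotone and homogeneous.

A comparison is a *bottleneck* at $r$ if $R_e(r)=R(r)$. The *mass* of design $h$ is $M_h=r_h^2/\sigma_h^2$. The balance equations of [1] say that every design belongs to a bottleneck, and that in each context the top-$m$ designs have the same total mass as the others.

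**Lemma 1.** *(a) The maximizer $r^*$ of $R$ is unique. A positive $r$ equals $r^*$ if and only if there are weights $\pi_e\ge0$, supported on its bottlenecks, such that $\sum_{e\ni h}\pi_e=M_h$ for all $h$.*

*(b) Suppose the means in each context are distinct. In each context, lay the masses of the top-$m$ designs end to end as intervals starting at zero, in decreasing order of mean. Do the same for the other designs. Then a positive $r$ equals $r^*$ if and only if, in every context, the two total lengths agree and every comparison whose intervals overlap in positive length is a bottleneck.*

*Proof.* Put $u_h=R(r)\sigma_h^2/r_h$. Maximizing $R$ is equivalent to minimizing $\sum_h\sigma_h^2/u_h$ subject to $u>0$ and $u_i+u_j\le\Delta_{ij}^2/2$. The objective is strictly convex and attains its minimum. Its Karush–Kuhn–Tucker conditions are

$$\sigma_h^2/u_h^2=\sum_{e\ni h}\lambda_e, \tag{2}$$

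with $\lambda\ge0$ supported on the bottlenecks. Since $\sigma_h^2/u_h^2=M_h/R(r)^2$, this proves (a).

For (b), we use the Monge exchange argument [18]. Suppose $(i,j')$ and $(i',j)$ are bottlenecks in one context, with $y_i>y_{i'}$ and $y_j>y_{j'}$. The constraints give

$$\Delta_{ij'}^2+\Delta_{i'j}^2\le\Delta_{ij}^2+\Delta_{i'j'}^2 .$$

But the left side exceeds the right by $2(y_i-y_{i'})(y_j-y_{j'})>0$. So the bottlenecks of a context can be listed with both ranks nondecreasing. Laying the weights $\pi_e$ end to end in this order shows that they are the overlap lengths. Conversely, when the totals agree, the overlap lengths have the sums required in (a). ∎

**Remark 1.** Part (a) restates the multiplier conditions in [1], [10]. Part (b) removes the multipliers, so optimality can be checked without enumerating cases. Its proof also shows that the bottlenecks form a forest, since each one in the list introduces a new design.

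## III. Look-Ahead Sampling Policies

A *plan* of depth $L$ is a vector $a$ of nonnegative integers with $\sum_h a_h=L$. Let $Z_e(a)$ and $Z_{\min}(a)$ be obtained by replacing $N_h$ with $N_h+a_h$ while keeping the sample means fixed. This is the certainty equivalence used in [1].

An *$(L,C)$-look-ahead policy* samples, at every step, a design $h$ with $a_h\ge1$ for some depth-$L$ plan satisfying

$$Z_{\min}(a)\ge\max_{a'}Z_{\min}(a')-C. \tag{3}$$

The choices of $a$ and $h$ may be randomized and may depend on the whole history. AOAmc, with any tie-breaking rule, is a $(1,0)$-look-ahead policy.

The constant $C$ accommodates other value functions. Suppose a policy chooses its plan by minimizing a quantity that lies within a factor $\kappa$ of the posterior $\mathrm{PFS}_W$ after the plan. The function $z\mapsto-\log\Phi(-\sqrt{2z})$ has derivative at least one. So (1) implies (3) with

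$$C=\log\big(\kappa^2m(k-m)\big).$$

This covers the Bonferroni bound, the Slepian bound, and the exact posterior probability.

**Theorem 1.** *Fix $L\ge1$, $C\ge0$, $k\ge L+2$ and $\varepsilon\in(0,1)$. For every $\Delta>8k\sqrt{2C}/\varepsilon$ there is $\eta>0$ with the following property. If $q=m=1$, all variances equal one, and*

$$\Delta\le y_1-y_j\le\Delta+\eta,\qquad j=2,\dots,k,$$

*then every $(L,C)$-look-ahead policy has efficiency at most $\varepsilon$ almost surely.*

**Remark 2.** The proof is in Appendix I. When the statistics $Z_{1j}$ nearly coincide, a plan is too short to sample every inferior design, so it samples design 1. That observation moves all the statistics by almost the same amount, and the same decision is made again. Noise brings the policy into this state at a positive frequency, and each visit is long. The mean vectors in the theorem include an open set, so exact ties are not needed.

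**Corollary 1.** *Let $q=m=1$ and $k\ge3$, with unit variances and $y_1>y_2=\dots=y_k$. Then AOAmc has efficiency zero almost surely. Theorem 3 of [1] is false, and it remains false when restricted to distinct means.*

*Proof.* With $L=1$ and $C=0$, Theorem 1 applies to this instance for every $\varepsilon$. For each fixed $\varepsilon$, it also applies to instances with distinct means.

It remains to check the uniqueness hypothesis of [1, Theorem 3]. When $m=1$, the balance equations make every comparison a bottleneck and give $M_1=\sum_{j\ge2}M_j$. Taking $\pi_{1j}=M_j$ in Lemma 1(a) shows that their only solution is $r^*$. ∎

The next theorem needs no near ties and allows any number of contexts. Call a design *dominant* if, at $r^*$, its mass strictly exceeds that of every design with which it forms a bottleneck.

**Theorem 2.** *Fix $k,m,q,L$ and an instance that has distinct means in each context and a dominant design. Multiply all standard deviations by $s$, which leaves $r^*$ unchanged. For all sufficiently large $s$, every $(L,0)$-look-ahead policy satisfies*

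$$\Pr\{r(t)\to r^*\}=0 .$$

*A dominant design always exists if $k\ge3$ and $m\in\{1,k-1\}$. If $k\ne2m$, one exists for every choice of distinct means and Lebesgue-almost every choice of variances.*

**Remark 3.** The proof is in Appendix II. Near $r^*$, a dominant design is sampled only when two statistics are within $O(s^{-2})$ of each other. One observation moves their difference by order $s^{-1}$, so this happens too rarely. Thus look-ahead can undersample the same design that it oversamples in Theorem 1.

## IV. Balancing Sampling Policy

Let $\hat\sigma_h^2$ denote either the sample variances, as in the definition of BOLDmc in [1], or the true variances. BOLDmc finds a hardest comparison $(i,j)$, computed with $\hat v_h=\hat\sigma_h^2/N_h$ in place of $v_h$. In that context it evaluates

$$D=\sum_{h\text{ in the estimated top }m}\frac{N_h^2}{\hat\sigma_h^2}-\sum_{\text{other }h}\frac{N_h^2}{\hat\sigma_h^2}.$$

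It samples $i$ if $D<0$, and $j$ otherwise.

**Theorem 3.** *Let $q=1$, $k=4$, $m=2$, and*

$$y=(10,\,1,\,0,\,-9),\qquad \sigma=(2,\,1,\,\theta,\,1).$$

*For every $\varepsilon>0$ and all sufficiently small $\theta>0$, BOLDmc satisfies*

$$\limsup_{t\to\infty}R(r(t))\le\varepsilon R^*\quad\text{a.s.}$$

**Remark 4.** The proof is in Appendix III. It shows that every limit point of the ratios is poor, whether or not the ratios converge. Equal allocation has efficiency at least $1/4$ on this instance.

The cause is that one replication of the nearly noiseless design 3 makes $D$ very negative. Many replications of design 2 are needed to restore it. Design 4 then receives only a few before design 3 is sampled again. Decisions within a context use only that context's data, so $q$ copies of the instance give the same conclusion for every $q$.

## V. Asymptotic Optimality

A *local policy* finds a hardest comparison $(i,j)$ and samples $i$ with probability

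$$\psi\big(\hat y_i-\hat y_j,\ \sigma_i,\ \sigma_j,\ N_j/N_i\big),$$

and $j$ otherwise. Here $\psi:(0,\infty)^4\to[0,1]$ is continuous and is the same for all $k,m,q$.

**Theorem 4.** *A local policy satisfies $r(t)\to r^*$ almost surely on every instance with distinct means in each context if and only if*

$$\psi=\frac{v_i}{v_i+v_j}. \tag{4}$$

**Remark 5.** The proof is in Appendix IV. Rule (4) is the selection probability proposed in [10], [11]. The theorem establishes that, combined with the hardest comparison, it is optimal for all $k,m,q$, and that no other local rule is. It needs no tuning, forced exploration or optimization solver. The sufficiency proof uses the relative entropy potential familiar from Cover's multiplicative algorithm [19].

## VI. Conclusion

Neither certainty-equivalent look-ahead of fixed depth nor the global balancing rule guarantees a positive fraction of the optimal rate. A more accurate evaluation of the posterior error probability does not repair the first. Sampling the hardest comparison in proportion to posterior variance is asymptotically optimal, and it is the only continuous local rule with this property. These results are asymptotic. The budget at which the failures become visible remains to be quantified.

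## Appendix I: Proof of Theorem 1

We use two facts here and in Appendix II. The first is the martingale law of large numbers: martingale differences with bounded second moments have partial sums $o(t)$ almost surely.

The second describes one step. Suppose all ratios are at least $\delta$, and design $h\in e=(i,j)$ yields the observation $y_h+\sigma_h\xi$. Put $\omega=v_h/(v_i+v_j)$. Substituting the updated count and mean into $Z_e$ shows that it changes by

$$\frac{\Delta_e^2\omega^2}{2\sigma_h^2}\pm\frac{\Delta_e\omega}{\sigma_h}\,\xi+O\big(t^{-1}+\|\hat y-y\|_\infty\big)(1+\xi^2), \tag{5}$$

provided $\|\hat y-y\|_\infty$ is small. The sign is positive for $h=i$. A planned replication has the same expansion with $\xi=0$.

Now put

$$\delta=\frac{\varepsilon}{8k},\qquad w=\frac12\Big(\frac{\Delta^2\delta^2}{2}-C\Big)>0.$$

Call designs $2,\dots,k$ competitors, and write $Z_j=Z_{1j}$. Constants below may depend on $k,L,C,\delta,\Delta$, but not on $\eta$, which is taken small.

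Equal allocation gives $R^*\ge\Delta^2/(4k)$. If some ratio is below $\delta$ and $\eta\le\Delta$, then $R(r)\le2\Delta^2\delta\le\varepsilon R^*$. It therefore suffices to show that

$$A=\{\text{all ratios are at least }\delta\text{ for all large }t\}$$

has probability zero. On $A$, the sample means converge almost surely.

**Step 1: competitors have nearly equal counts.** Consider a time $t\ge1/\eta$ at which all ratios are at least $\delta$ and $\|\hat y-y\|_\infty\le\eta$. By (5), a planned replication raises any $Z_i$ by at most $\Delta^2$. A planned replication of design 1 raises every $Z_i$ by at least $\Delta^2\delta^2/2-O(\eta)>C$.

If $Z_j>Z_{\min}+L\Delta^2$, then $j$ is not the minimizer under any plan. Moving one planned replication from $j$ to design 1 then improves the plan by more than $C$. By (3),

$$j\text{ is sampled}\ \Longrightarrow\ Z_j\le Z_{\min}+L\Delta^2. \tag{6}$$

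Since $Z_{\min}$ is of order $t$, whenever $j$ is sampled we have, for every competitor $i$,

$$N_1^{-1}+N_j^{-1}\ge(1-O(\eta))(N_1^{-1}+N_i^{-1}).$$

Thus $N_j+1\le(1+K_0\eta)N_i$ for a constant $K_0$. Between replications of $j$, the ratio $N_j/N_i$ cannot increase.

Call a time *regular* if it satisfies the three conditions at the start of this step and $N_j\le(1+K_0\eta)N_i$ for all competitors $i,j$. Almost surely on $A$, all large times are regular.

**Step 2: competitors near the maximum are not sampled.** At a regular time put

$$\omega=\frac{N_2}{N_1+N_2},\qquad b=\frac{\Delta^2\omega^2}{2},\qquad c=\frac{\Delta^2(1-\omega)^2}{2}.$$

Both $\omega$ and $1-\omega$ are at least $\delta$. By (5), up to errors $O(\eta)(1+\xi^2)$:

- sampling design 1 adds the same amount $b+\Delta\omega\xi$ to every $Z_j$;
- sampling $j$ adds $c-\Delta(1-\omega)\xi$ to $Z_j$ and leaves the others unchanged.

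Likewise,

$$Z_{\min}(a)=a_1b+F(a)+O(\eta),\qquad F(a)=\min_{i\ge2}(Z_i+a_ic).$$

Suppose $a$ satisfies (3) and $a_j\ge1$. Let $\mathbf 1_h$ denote a unit vector. Comparing $a$ with $a-\mathbf 1_j+\mathbf 1_1$ gives

$$F(a-\mathbf 1_j)\le F(a)-(b-C)+O(\eta)<F(a)-w .$$

Only the $j$-th term of the minimum has changed, so $F(a-\mathbf 1_j)\ge Z_j$. Since $k-1>L$, some competitor has $a_i=0$, so $F(a)\le\max_iZ_i$. Therefore

$$j\text{ is sampled}\ \Longrightarrow\ Z_j<\max_iZ_i-w. \tag{7}$$

**Step 3: the statistics are often close together.** Let $x$ be the vector $(Z_2,\dots,Z_k)$ minus its average, and put $V=\sqrt{1+\|x\|^2}$. If competitor $j$ is sampled and $Z_j$ changes by $d$, then $V$ increases by at most $(2x_jd+d^2)/(2V)$.

Because $x$ sums to zero, $\min_ix_i\le-\|x\|/k$. So (6) gives $x_j\le L\Delta^2-\|x\|/k$. At regular times, $d$ has conditional mean bounded below by a positive constant, and bounded conditional second moment.

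Hence there are constants $B,c_1,K_1>0$ such that, at regular times, the conditional drift of $V$ is at most:

- $-c_1$ if a competitor is sampled and $\|x\|>B$;
- $K_1$ if a competitor is sampled and $\|x\|\le B$;
- $K_1\eta$ if design 1 is sampled.

Call a regular step of the second kind a *near step*, and let $n(t)$ count near steps up to time $t$. On $A$, competitors receive at least $\delta t$ replications for large $t$. Since $V\ge0$, the martingale law of large numbers gives

$$0\le-c_1\big(\delta t-n(t)\big)+K_1n(t)+K_1\eta t+o(t).$$

For small $\eta$, it follows that $n(t)\ge c_2t$ for all large $t$, almost surely on $A$. Here $c_2>0$ does not depend on $\eta$.

**Step 4: a near step can start a long trap.** Fix an integer $H$, and consider the $H$ steps beginning with a near step. Call this stretch *successful* if it contains an irregular time, or contains at most $k-2$ replications of competitors.

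Let $J$ maximize $Z_j$ at the start, and put $d_j=Z_j-Z_J$. Initially $-2B\le d_j\le0$. Until an irregular time occurs, impose two requirements:

1. Each replication of a competitor $j$ leaves $|d_j|\le w/4$.
2. Each replication of design 1 changes every $d_j$ by at most $w/(4H)$.

While these hold, $\max_jd_j\le w/2$. Also, $J$ and every competitor already sampled in the stretch have $d_j\ge-w/2$. By (7), none of them can be sampled. So at most $k-2$ competitors are sampled, each once, and the stretch is successful.

Before a competitor is sampled, $|d_j|\le2B+w$. By Step 2, requirement 1 is met when $\xi$ lies in a certain interval, whose length is bounded below and whose endpoints are bounded. It thus has conditional probability at least some $p>0$, independent of $H$ and $\eta$.

By Step 2 and Markov's inequality, requirement 2 fails at a given step with conditional probability $O(H\eta)$. This is at most $1/(2H)$ when $\eta$ is small in terms of $H$. The conditional probability of success is therefore at least

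$$p^{k-2}\Big(1-\frac1{2H}\Big)^H\ge p_0:=\frac{p^{k-2}}2 .$$

**Step 5: counting.** Apply the martingale law of large numbers separately to starting times in each residue class modulo $H$. Almost surely on $A$, at least $p_0c_2t-o(t)$ successful stretches start by time $t$, and all but finitely many contain only regular times.

A step belongs to at most $k-2$ of these regular successful stretches. Indeed, the earliest one containing it also contains the first step of all the others, and each first step samples a competitor. Hence

$$H\big(p_0c_2t-o(t)\big)\le(k-2)(t+H).$$

Choose $H>(k-2)/(p_0c_2)$, and then choose $\eta$ small enough for all the steps above. The last inequality fails for large $t$, so $\Pr(A)=0$. ∎

## Appendix II: Proof of Theorem 2

Let $h$ be dominant. Constants below do not depend on $s$, and $\sigma$ and $R^*$ refer to the unscaled instance. Bottlenecks are those of $r^*$.

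For fixed counts and planned counts, an equality $Z_e(a)=Z_{e'}(a)$ with $e\ne e'$ is a nontrivial polynomial equation in independent normal sample means. There are countably many such equations. Almost surely, none of them ever holds.

Call $t$ *regular* if it is large enough, and $(r(t),\hat y)$ is close enough to $(r^*,y)$, for the following properties to hold with a constant $K$. The tolerances may depend on $s$.

1. The estimated top-$m$ sets are correct, and any $L$ planned replications raise each $Z_e$ by at most $K/s^2$.
2. Every comparison with $Z_e\le Z_{\min}+2K/s^2$ is a bottleneck.
3. In a bottleneck $e\ni h$, after any $L-1$ planned replications, one more for the partner of $h$ raises $Z_e$ more than one more for $h$.
4. Sampling a design $g$ in a bottleneck $e$ changes $Z_e$ by

$$\pm\frac{2R^*\sigma_g}{s\,r_g^*\Delta_e}\,\xi+O\Big(\frac{1+\xi^2}{s^2}\Big). \tag{8}$$

Properties 1 and 4 follow from (5). Property 2 holds because other comparisons exceed the minimum by order $t$. Property 3 holds because one replication of $g$ reduces its posterior variance by $(1+o(1))s^2/(t^2M_g)$ and $h$ is dominant. On $\{r(t)\to r^*\}$, almost surely all large times are regular.

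**When $h$ can be sampled.** Suppose $h$ is sampled at a regular time, using an optimal plan $a$. Let $e$ be the unique minimizer of $Z_e(a-\mathbf 1_h)$. It is a bottleneck by properties 1 and 2. It contains $h$, since otherwise moving a replication from $h$ to a member of $e$ would strictly improve $a$.

Let $a'$ be obtained by moving that replication to the partner of $h$ in $e$. Property 3 gives

$$Z_e(a')>Z_e(a)\ge Z_{\min}(a)\ge Z_{\min}(a').$$

So some $e'\ne e$ has $Z_{e'}(a')<Z_e(a')$, while $Z_{e'}(a-\mathbf 1_h)>Z_e(a-\mathbf 1_h)$. By properties 1 and 2, $e'$ is a bottleneck and

$$|Z_e-Z_{e'}|\le K/s^2. \tag{9}$$

**How often this happens.** Fix distinct bottlenecks $e,e'$ with $h\in e$. Call a regular step a *hit* for $(e,e')$ if it samples a member $g$ of $e\cup e'$ and (9) holds afterwards.

By (8), such a replication changes $Z_e-Z_{e'}$ by $\gamma\xi/s+O((1+\xi^2)/s^2)$, where $\gamma\ne0$ does not depend on $s$. This is clear if $g$ belongs to only one of the comparisons. If it belongs to both, then $\Delta_e\ne\Delta_{e'}$ because the means are distinct.

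On $\{|\xi|\le s^{1/4}\}$, a hit confines $\xi$ to an interval of length $O(s^{-1/2})$. So a hit has conditional probability $O(s^{-1/2})$.

Charge each late replication of $h$ to a couple $(e,e')$ satisfying (9), and to the latest earlier step that sampled a member of $e\cup e'$. That step is a hit. It is charged at most once for this couple, because $h\in e$. The martingale law of large numbers now gives

$$N_h(t)\le O(s^{-1/2})\,t+o(t)$$

almost surely on $\{r(t)\to r^*\}$. For large $s$, this contradicts $r_h^*>0$.

**Existence of a dominant design.** If $k\ge3$ and $m\in\{1,k-1\}$, one design in each context has mass equal to the sum of the other $k-1$ masses. It is dominant.

Now let $k\ne2m$, and fix distinct means in one context. By Lemma 1 and Remark 1, its bottlenecks form a forest that covers all $k$ designs. The forest is not a perfect matching, so some component has at least two edges. If no design is dominant, a heaviest design in that component has a neighbor of equal mass. By (2), this is a nontrivial linear condition on $\lambda$.

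For a given forest with $c$ components, the vector $u$ lies in an affine space of dimension $c$, and $\lambda$ has $k-c$ coordinates. The extra condition leaves $k-1$ parameters. By (2), the variances $\sigma_h^2=u_h^2\sum_{e\ni h}\lambda_e$ are polynomials in these parameters, so they lie in a null subset of $\mathbb R^k$. There are finitely many forests and edges, which completes the proof. ∎

## Appendix III: Proof of Theorem 3

If some count stays bounded, then $R(r(t))\to0$. So assume that all counts diverge. We argue on a sample path on which the strong laws used below hold. In particular, all estimates converge.

For $\theta\le1$, equal allocation gives $R^*\ge1/16$. Also $R(r)\le R_{24}(r)\le50r_4$. We may assume $\varepsilon<1$. With $\delta=\varepsilon/1600$, it suffices to prove $\limsup_t r_4(t)\le2\delta$.

Let $T_n$ be the time at which $N_4=n$ and design 4 is sampled next. The desired bound follows if $T_{2n}>n/\delta$ for all large $n$. Suppose instead that

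$$T_{2n}\le n/\delta$$

for infinitely many $n$, and consider such an $n$, sufficiently large. We call $[T_n,T_{2n}]$ the *window*. Constants in $O(\cdot)$ depend only on $\delta$. As before, $v_h=\sigma_h^2/N_h$ uses the true variance, and so is nonincreasing.

**Step 1: consequences of the rule.** We have

$$\Delta_{13}=\Delta_{24}=10,\qquad\Delta_{23}=1,\qquad\Delta_{14}=19.$$

Since $10^2+10^2<19^2$ and $\hat v_1+\hat v_4\le(\hat v_1+\hat v_3)+(\hat v_2+\hat v_4)$, comparison $(1,4)$ is eventually never hardest. Put $E=50(1/Z_{24}-1/Z_{13})$. At all large times,

$$\begin{aligned}
\text{design 4 is sampled}&\ \Longrightarrow\ (2,4)\text{ is hardest},\ E\ge0,\ D\ge0,\\
\text{design 1 is sampled}&\ \Longrightarrow\ (1,3)\text{ is hardest},\ E\le0,\ D<0.
\end{aligned} \tag{10}$$

At $T_n$, the inequality $Z_{24}\le Z_{23}$ gives $v_2+v_3\le(1+o(1))v_4/99$. The inequality $Z_{24}\le Z_{13}$ gives $v_1\le(1+o(1))(v_2+v_4)$. Hence, from $T_n$ onward,

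$$v_2\le0.011/n,\qquad v_1\le1.011/n. \tag{11}$$

Consider the last replication of design 1 before $T_n$. There, in the same way, $v_3\le(1+o(1))v_1/99$ and $v_1+v_3\ge(1-o(1))/n$. So $v_1(T_n)\ge0.98/n$. Applying (11) with $2n$ in place of $n$ gives

$$v_1(T_n)-v_1(T_{2n})\ge0.47/n. \tag{12}$$

At that same replication, $N_1\ge3.9n$, $N_4\le n$ and $D<0$. These imply $N_3\ge\theta n$. On the other hand, design 3 is sampled only when $D\ge0$, which requires $N_3\le(1+o(1))\theta t$. Throughout the window, therefore,

$$\theta n\le N_3\le2\theta n/\delta,\qquad n\le N_1,N_2,N_4\le n/\delta. \tag{13}$$

**Step 2: estimation noise is small on few intervals.** Put $J=3\theta n/\delta$. For a function $f$ on the window, let $\operatorname{var}(f)$ be the largest value of $\sum|f(b)-f(a)|$ over families of at most $J$ nonoverlapping time intervals $[a,b]$.

Let $X_1,X_2,\dots$ be i.i.d. with mean zero and variance at most two, with partial sums $S_N$. Cut the indices up to $n/\delta$ into consecutive groups of length $g=\lceil\theta^{-1/2}\rceil$. Any index interval consists of whole groups and at most $2g$ other indices. Apply the strong law to the absolute group sums, and Cauchy–Schwarz to the other indices. Uniformly over at most $J$ nonoverlapping index intervals,

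$$\sum|S_b-S_a|\le O(n/\sqrt g)+O\big(\sqrt{gJn}\big)=O(\theta^{1/4}n).$$

For indices in $[n,n/\delta]$, the identity

$$\frac{S_b}{b}-\frac{S_a}{a}=\frac{S_b-S_a}{b}-\frac{S_a}{a}\cdot\frac{b-a}{b}$$

then bounds the corresponding variation of $S_N/N$ by $O(\theta^{1/4})$.

Apply this to the standardized observations $\xi$ and to $\xi^2-1$. By (13), for $h=1,2,4$,

$$\operatorname{var}(\hat y_h)+\operatorname{var}(\hat\sigma_h^2)=O(\theta^{1/4}).$$

The count of design 3 changes by a factor of at most $2/\delta$ in the window. Summing absolute one-step changes and using the strong law gives $\operatorname{var}(\hat y_3)=O(\theta)$ and $\operatorname{var}(\hat\sigma_3^2/\theta^2)=O(1)$.

Now put

$$\bar E=v_2+v_4-v_1,\qquad \bar D=N_1^2/4+N_2^2-N_4^2-N_3^2/\hat\sigma_3^2 .$$

The functions $nv_h$ and $N_h^2/n^2$ are bounded and monotone on the window, and $nv_3\le\theta$. The estimates converge uniformly on the window. The product bound

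$$\operatorname{var}(f_1f_2)\le\|f_1\|_\infty\operatorname{var}(f_2)+\|f_2\|_\infty\operatorname{var}(f_1)$$

therefore yields

$$\operatorname{var}(E-\bar E)=O(\theta^{1/4}/n),\qquad \operatorname{var}(D-\bar D)=O(\theta^{1/4}n^2). \tag{14}$$

**Step 3: design 1 cannot be sampled enough.** Split $T_n,T_{n+1},\dots,T_{2n}$ into maximal groups that are not separated by a replication of design 3. Each group spans a time interval, which we call a *block*. The intervals between consecutive blocks are *gaps*. By (13), there are at most $J$ of each.

A gap starts at a time $a$ at which design 4 is sampled, and it contains no other replication of design 4. If design 1 is sampled in the gap, let $b$ be the last such time. By (10), $E(a)\ge0\ge E(b)$. Hence

$$v_1(a)-v_1(b)\le v_2(a)-v_2(b)+n^{-2}+\big|(E-\bar E)(b)-(E-\bar E)(a)\big|.$$

The replication at $b$ lowers $v_1$ by at most another $n^{-2}$. By (11) and (14), the total decrease of $v_1$ in gaps is at most

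$$\big(0.011+O(\theta^{1/4})\big)/n.$$

Next consider a block starting at $a$. If design 1 is sampled in it, let $b$ be the last such time. By (10), $D(a)\ge0>D(b)$. Design 3 is not sampled in between, and $N_2$ does not decrease. So the increase of $N_1^2/4=4/v_1^2$ on $[a,b]$ is at most the increase of $N_4^2$, plus the absolute change of $D-\bar D$.

Summed over blocks, this is at most $(3+O(\theta^{1/4}))n^2$. By (11), a decrease $d$ in $v_1$ increases $4/v_1^2$ by at least $8d(n/1.011)^3$. Including the last replication of design 1 in each block, the total decrease of $v_1$ in blocks is at most

$$\Big(\tfrac38(1.011)^3+O(\theta^{1/4})\Big)\Big/n\le\big(0.388+O(\theta^{1/4})\big)/n.$$

Adding the two bounds gives

$$v_1(T_n)-v_1(T_{2n})\le\big(0.399+O(\theta^{1/4})\big)/n.$$

For small $\theta$, this contradicts (12). ∎

## Appendix IV: Proof of Theorem 4

**Sufficiency.** We first show that all counts diverge. Suppose some design is sampled finitely often. Then $Z_{\min}$ stays bounded.

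Whenever such a design belongs to the chosen comparison, (4) samples it with probability bounded away from zero. By the conditional Borel–Cantelli lemma, this occurs only finitely often. So eventually both members of the chosen comparison have diverging counts. Their means are distinct, which forces $Z_{\min}\to\infty$, a contradiction.

Thus $\hat y\to y$ almost surely, and the chosen comparison $e=(i,j)$ satisfies

$$R_e(r(t))\le(1+o(1))R(r(t)).$$

Put $K_t=\sum_h r_h^*\log(r_h^*/r_h(t))\ge0$. If design $h$ is sampled, then

$$K_{t+1}-K_t=\log(1+1/t)-r_h^*\log(1+1/N_h). \tag{15}$$

Write $v_h^*=\sigma_h^2/r_h^*$. By (4) and Cauchy–Schwarz, the conditional mean of $r_h^*/N_h$ is

$$\frac{v_i^2/v_i^*+v_j^2/v_j^*}{v_i+v_j}\ge\frac{v_i+v_j}{v_i^*+v_j^*}=\frac{R_e(r^*)}{t\,R_e(r(t))}.$$

The conditional drift of $K_t$ is therefore at most

$$\frac1t\Big(1-(1-o(1))\frac{R^*}{R(r(t))}\Big).$$

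The squares of the last term in (15) sum over time to at most $kq\sum_{n\ge1} n^{-2}$. So the martingale part of $K_t$ converges almost surely.

Fix $\delta>0$. By compactness and the uniqueness of $r^*$, there is $c>0$ such that $K_t\ge\delta$ implies $R(r(t))\le(1-c)R^*$. For large $t$, the drift at such times is at most $-c/(2t)$. Since $\sum 1/t=\infty$, we have $K_t<\delta$ infinitely often.

During a late excursion above $\delta$, the drift is negative. The excursion can exceed $\delta$ only by its first jump, which is at most $1/t$, plus the oscillation of the martingale's tail. Both tend to zero. Hence $\limsup K_t\le\delta$ for every $\delta$, and $r(t)\to r^*$.

**Necessity.** Take $q=m=1$ and arbitrary standard deviations. Choose $x_2,\dots,x_k>0$ with $\sum_jx_j=1$. Define ratios and gaps by

$$\frac{r_j}{r_1}=\frac{\sigma_j}{\sigma_1}\sqrt{x_j},\qquad \Delta_{1j}^2=z\Big(\frac{\sigma_1^2}{r_1}+\frac{\sigma_j^2}{r_j}\Big),$$

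where $z>0$ is arbitrary. Then $M_j=x_jM_1$ and every comparison is a bottleneck. By Lemma 1(a), $r=r^*$.

Suppose first that the gaps are distinct, so that $r(t)\to r$ by assumption. Put $\psi_j=\psi(\Delta_{1j},\sigma_1,\sigma_j,r_j/r_1)$, and let $P_j(t)$ count the steps that choose comparison $(1,j)$. Continuity of $\psi$ and the martingale law of large numbers give

$$N_j=(1-\psi_j)P_j+o(t),\qquad N_1=\sum_j\psi_jP_j+o(t).$$

Hence $\psi_j<1$, and

$$\sum_jg_j=1,\qquad g_j:=\frac{r_j}{r_1}\cdot\frac{\psi_j}{1-\psi_j}. \tag{16}$$

Equal gaps can be separated by perturbing the $\sigma_j$. Since $g_j\le1$ keeps $\psi_j$ away from one, (16) extends to equal gaps by continuity.

Each $g_j$ is the same function $g(\Delta_{1j},\sigma_1,\sigma_j,x_j)$. Taking $n$ identical competitors in (16) shows that $g=1/n$ whenever $x_j=1/n$, whatever the other three arguments are.

Next take one competitor with $x_j=a/n$ and $n-a$ competitors with $x_j=1/n$. The first competitor's gap can be set freely through $z$. So $g=a/n$ whenever $x_j=a/n$. By continuity, $g=x_j$ for all $x_j\in(0,1]$. This means

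$$\frac{\psi_j}{1-\psi_j}=\frac{\sigma_1^2/r_1}{\sigma_j^2/r_j}.$$

Thus (4) holds whenever the upper design of the comparison has at least the mass of the lower design. The same argument with $m=k-1$, with the two sides exchanged, covers the remaining case. ∎
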